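# A Square-Root Depth Law for Mean-Square Approximation by Dimension-Wise Factorized Kernel Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how deep a kernel neural operator (KNO) must be when each integral over a $d$-dimensional box is replaced by a sum of $d$ univariate integrals. With fewer than $d$ such layers, the output at a point sees the input only on a set of measure zero. We show that, for small mean-square error $\epsilon$ and exact integration, the required depth nevertheless scales like $\sqrt d$.

For normalized positive semidefinite separable kernels, the worst-case depth has order $\min\{d,\sqrt{d\log(1/\epsilon)}\}$. For nonlinear operators on the unit ball of periodic $H^s$ that are $1$-Lipschitz from $L^2$ to $L^2$ and $M$-Lipschitz from $L^2$ to $L^\infty$, it has order $\min\{d,\sqrt{d(\epsilon^{-2/s}+\log M)}\}$ when the width is unrestricted. The lower bounds hold for every width, kernel and activation.

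We also construct a factorized KNO for Darcy flow with Gaussian kernels, polylogarithmic width, and depth $\sqrt d$ times a polylogarithmic factor. It receives the distance function of the domain as an input. One set of weights works for all bounded sources, scalar coefficients and domains that obey given ellipticity, Lipschitz and Hardy bounds. This includes all convex subdomains of the box.

## 1 Introduction

Operator learning builds trainable surrogates for maps between function spaces, such as the solution operators of partial differential equations. The KNO of Lowery et al. [1] does so by composing integral operators with explicit kernels. To cope with the spatial dimension $d$, Lowery et al. use a *dimension-wise factorization*: a layer integrates along each coordinate axis separately and adds the results. In a two-dimensional experiment this reduced training time tenfold with almost no loss of accuracy. They leave open what the factorization costs in higher dimensions, and they defer approximation rates.

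There is reason to expect a high cost. A factorized layer moves information along one axis at a time. After $L$ layers, the output at $x$ depends only on points that differ from $x$ in at most $L$ coordinates. For $L<d$ these points form a null set, so even the mean of the input appears to require $d$ layers.

In this paper, we show that for mean-square error the correct scale is $\sqrt d$.

1. **Separable kernels.** A normalized positive semidefinite separable kernel can be applied with operator-norm error $\epsilon$ in $O(\sqrt{d\log(1/\epsilon)})$ layers. For small $\epsilon$, this is optimal for the heat kernel until the bound reaches $d$ (Theorem 3.1).
2. **Nonlinear operators.** For Lipschitz operators on a Sobolev ball and unrestricted width, we find the optimal depth up to constants, jointly in the dimension, the small error and the pointwise Lipschitz constant (Theorem 3.2).
3. **Darcy flow on varying domains.** Under uniform ellipticity, Lipschitz and Hardy bounds, $\sqrt d$ times a polylogarithmic number of parameters suffices, and these parameters do not depend on the domain (Theorem 3.4).

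The lower bounds use the function $S(x)=\sum_j\cos x_j$. It fluctuates on the scale $\sqrt d$, while changing $L$ coordinates moves it by at most $2L$. An input supported in an upper tail of $S$ is therefore invisible on half of the box. The upper bounds show that cancellation between layers removes every other obstruction in the first two settings.

### 1.1 Connections to other methods

Sums of axial operators also appear in factorized Fourier neural operators [2], and axial attention [3] has a similar dependence structure. Lanthaler, Li and Stuart [4] showed that global averaging and pointwise networks already give universality, and our nonlinear construction uses their kind of pointwise decoder. Koren and Lanthaler [5] derive universality from a full field of view. In [6], translation-structured linear operators on grids are realized exactly with $d$ axial layers. Our concern is the range $L<d$, where neither a global average nor a full field of view is available.

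The square root has its origin in approximate inclusion–exclusion [7, 8] and the approximate degree of the OR function [9, 10]. Lemma A.1 is a variant of those constructions, with a decaying error of the kind used by Sherstov [11]. Such polynomials also give local approximations of product states in quantum information [12], which is the closest analogue of Theorem 3.1(a). Reconstructing a function from axis-parallel slices through a point is the idea behind anchored decompositions [13]. To our knowledge, these tools have not been used to determine the depth of neural operators.

Emulating a solver is an established route to approximation rates [14]. Heiß, Gühring and Eigel [15] obtain $O(\log^2(1/h))$ weights for Darcy flow on a uniform grid of spacing $h$ on the square. Our logarithmic exponent is larger, but our bound covers varying domains and is sublinear in $d$. Recent results on varying geometry treat diffeomorphic families of domains [16] or integral operators with prescribed kernels [17]. Our domains need not share a topology. The proof combines multilevel preconditioning [18], subspace correction [19] and a boundary estimate in the manner of Davies [20].

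## 2 Factorized Kernel Neural Operators

### 2.1 Function Space Formulation

Let $\mathbb T^d=[0,2\pi]^d$ carry normalized Lebesgue measure. Opposite faces are identified whenever derivatives, distances or Fourier series occur. We write $\|\cdot\|$ for the $L^2$ norm, and $B_s$ for the real unit ball of the norm
$$\|f\|_{H^s}^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^s|\hat f(k)|^2 .$$

**Architecture.** A factorized KNO of depth $L\ge1$ and width $p$ is a map
$$\mathcal H=\mathcal P\circ\sigma\circ\mathcal I_L\circ\cdots\circ\sigma\circ\mathcal I_1\circ\mathcal L .$$
Here $\sigma$ is the GeLU activation. The lifting $\mathcal L$ applies a multilayer perceptron (MLP) to $(x,f(x))$ and returns $p$ channels. The projection $\mathcal P$ is a pointwise MLP.

**Integral operators.** Each layer has the form
$$(\mathcal Iv)(x)=Wv(x)+b+\sum_{j=1}^d\int K_j(x_j,y)\,v(x_1,\dots,x_{j-1},y,x_{j+1},\dots,x_d)\,dy ,$$
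where the $K_j$ are continuous, diagonal, $p\times p$ matrix-valued kernels.

**Locality.** We call a map $\mathcal H$ on continuous functions *$L$-local* if $\mathcal Hf(x)=\mathcal Hg(x)$ whenever $f$ and $g$ agree at every point that differs from $x$ in at most $L$ coordinates. By induction on the layers, a factorized KNO of depth $L$ is $L$-local.

**Remarks.** Our lower bounds use only locality. They therefore allow dense or input-dependent axial kernels, other activations, and any univariate quadrature rule. They do not cover global pooling or spatial normalization. Our upper bounds assume exact integration.

## 3 Approximation Theorems

Throughout, $0<\epsilon\le 1/2$. The positive constants $c$, $C$ and $\epsilon_0$ never depend on $d$.

The first theorem concerns separable kernels, such as Gaussians with diagonal covariance.

**Theorem 3.1.** *The following hold with absolute constants.*

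*(a) Let $A_1,\dots,A_d$ be integral operators on $L^2([0,2\pi])$ with continuous symmetric kernels and $0\le A_j\le I$. There is a factorized KNO $\mathcal H$ of depth and width at most $C\min\{d,\sqrt{d\log(1/\epsilon)}\}$ such that*
$$\|\mathcal Hf-(A_1\otimes\cdots\otimes A_d)f\|\le\epsilon\|f\|\qquad\text{for all }f\in L^2 .$$

*(b) Let $T=e^{\Delta}$ or $T=(1-\Delta)^{-1}$, and let $\epsilon\le\epsilon_0$. Suppose that $\mathcal H$ is $L$-local with $L\ge1$, and that $\|\mathcal Hf-Tf\|\le\epsilon$ for all smooth $f$ with $0\le f\le1$ and $|\nabla f|\le1$. Then*
$$L\ge c\min\{d,\sqrt{d\log(1/\epsilon)}\}.$$

*Proof.* See Appendix A.1. ∎

The second theorem concerns nonlinear operators. For $s>0$ and $M\ge1$, let $\mathfrak G_s(M)$ consist of all maps $\mathcal G:B_s\to C(\mathbb T^d)$ with
$$\|\mathcal Gf-\mathcal Gg\|\le\|f-g\|,\qquad\|\mathcal Gf-\mathcal Gg\|_{L^\infty}\le M\|f-g\| .$$
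Let $L^*_s(d,\epsilon,M)$ be the least $L$ such that every $\mathcal G\in\mathfrak G_s(M)$ admits a factorized KNO $\mathcal H$ of depth at most $L$, of any width, with $\sup_{f\in B_s}\|\mathcal Hf-\mathcal Gf\|\le\epsilon$.

**Theorem 3.2.** *For all $d\ge1$, $M\ge1$ and $\epsilon\le\epsilon_0(s)$,*
$$L_s^*(d,\epsilon,M)\asymp\min\Big\{d,\ \sqrt{d\,(\epsilon^{-2/s}+\log M)}\Big\},$$
*with constants that depend only on $s$.*

Since $M$ enters logarithmically, the pointwise hypothesis can be exchanged for smoothness of the outputs.

**Corollary 3.3.** *Replace $\mathfrak G_s(M)$ by the class of all maps $B_s\to B_s$ that are $1$-Lipschitz in $L^2$. For $\epsilon\le\epsilon_0(s)$, the corresponding least depth lies between*
$$c_s\min\{d,\sqrt d\,\epsilon^{-1/s}\}\qquad\text{and}\qquad C_s\min\{d,\sqrt{d\log(2d+1)}\,\epsilon^{-1/s}\}.$$

*Proof.* Both statements are proved in Appendix A.2. ∎

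The last theorem controls the whole network for a specific equation. Fix $\kappa\ge1$, $R\ge1$ and $\beta\in\{0,1\}$. For a nonempty open set $\Omega\subseteq\mathbb T^d$, put
$$\rho(x)=\min\{1,\operatorname{dist}(x,\mathbb T^d\setminus\Omega)\},$$
with $\rho\equiv1$ if $\Omega=\mathbb T^d$. We call $(\Omega,a,f)$ *admissible* if $|f|\le1$, the coefficient $a:\mathbb T^d\to[1/\kappa,\kappa]$ is $R$-Lipschitz, and the Hardy inequality
$$\int_\Omega w^2/\rho^2\le\kappa\big(\|\nabla w\|^2+\beta\|w\|^2\big),\qquad w\in H_0^1(\Omega),\tag{1}$$
holds. Let $u\in H_0^1(\Omega)$, extended by zero, be the weak solution of
$$-\nabla\cdot(a\nabla u)+\beta u=f\quad\text{in }\Omega .$$

Every convex open subset of $(0,2\pi)^d$ satisfies (1) with $\kappa=4\pi^2$, in every dimension [21]. Every simply connected subdomain of $(0,2\pi)^2$ satisfies it with $\kappa=16\pi^2$, however rough its boundary [22].

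**Theorem 3.4.** *Put $\Lambda=\log(dR/\epsilon)\log(1/\epsilon)$. There is a factorized KNO $\mathcal H$, depending only on $d,\kappa,R,\beta,\epsilon$, of depth at most $C_\kappa\sqrt d\,\Lambda$ and width at most $C_\kappa\Lambda$, such that*
$$\|\mathcal H(\rho,a,f)-u\|\le\epsilon\qquad\text{for every admissible }(\Omega,a,f).$$
*Its scalar kernels are multiples of periodic Gaussians and are the same on every axis. Counting each shared kernel once, it has at most $C_\kappa\sqrt d\,\Lambda^3$ parameters.*

*Proof.* See Appendix A.3. ∎

For $\beta=1$, the choice $\Omega=\mathbb T^d$, $a\equiv1$ is admissible. Theorem 3.1(b) then shows that, for $\epsilon\le\epsilon_0$, this depth is optimal up to the logarithmic factor $\Lambda$.

## 4 Conclusion

For the operator classes above and a fixed small mean-square error, dimension-wise factorization requires a depth of order $\sqrt d$. No choice of axial kernels or width avoids this cost. For Darcy flow, that depth is attained up to logarithms by a narrow network whose weights are independent of the geometry.

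These results concern representation. The constants are not optimized, so the lower bounds carry no information for $d\le3$. We do not bound weight magnitudes, quadrature errors or training cost. Each layer still performs $d$ univariate integrations, and a full grid still has exponentially many points. The logarithmic gaps in Corollary 3.3 and Theorem 3.4 remain open.

## References

1. M. Lowery, J. Turnage, Z. Morrow, J. D. Jakeman, A. Narayan, S. Zhe, V. Shankar. Kernel neural operators (KNOs) for scalable, memory-efficient, geometrically-flexible operator learning. *TMLR*, 2026. arXiv:2407.00809.
2. A. Tran, A. Mathews, L. Xie, C. S. Ong. Factorized Fourier neural operators. *ICLR*, 2023.
3. J. Ho, N. Kalchbrenner, D. Weissenborn, T. Salimans. Axial attention in multidimensional transformers. arXiv:1912.12180.
4. S. Lanthaler, Z. Li, A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221.
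5. N. Koren, S. Lanthaler. Merging memory and space: a state space neural operator. Preprint, 2025.
6. Learning PDE evolution laws from few trajectories with a decoupled neural operator. arXiv:2612.06754.
7. N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
8. J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
9. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
10. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
11. A. A. Sherstov. Algorithmic polynomials. *STOC*, 2018.
12. A. Anshu, T. Metger. Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. *Quantum*, 2023.
13. H. Rabitz, Ö. F. Aliş. General foundations of high-dimensional model representations. *J. Math. Chem.*, 1999.
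14. N. Kovachki, S. Lanthaler, S. Mishra. On universal approximation and error bounds for Fourier neural operators. *JMLR*, 2021.
15. C. Heiß, I. Gühring, M. Eigel. Multilevel CNNs for parametric PDEs. *JMLR*, 2023.
16. H. Harbrecht, C. Schwab. Neural shape operator surrogates – expression rate bounds. arXiv:2604.18012.
17. M. Han, D. Z. Huang, Y. Wang, Y. Zhang, J. Zhou. Geometric generalization of neural operators from a kernel integral perspective. arXiv:2602.01498.
18. J. H. Bramble, J. E. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.
19. J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 1992.
20. E. B. Davies. Sharp boundary estimates for elliptic operators. *Math. Proc. Cambridge Philos. Soc.*, 2000.
21. M. Marcus, V. J. Mizel, Y. Pinchover. On the best constant for Hardy's inequality in $\mathbb R^n$. *Trans. AMS*, 1998.
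22. A. Ancona. On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$. *J. London Math. Soc.*, 1986.
23. M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
24. S. Sachdeva, N. K. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.

## A Proofs

### A.1 Separable Kernels

We first prove Theorem 3.1 and then the three lemmas that it uses.

**Proof of Theorem 3.1(a).** Let $r=\lceil\log(1/\epsilon)\rceil$. If $r\ge d$, apply the $A_j$ one after another and use Lemma A.2. Otherwise take the polynomial $P$ of Lemma A.1, of degree $n\le9\sqrt{dr}$, and write $P(z)=\sum_{m\le n}c_m\binom zm$.

Let $e_m$ denote the elementary symmetric polynomials. Given $b\in[0,1]^d$, let $Y$ be a sum of independent Bernoulli variables with means $b_j$. Then $\mathbb E\binom Ym=e_m(b)$ and $\mathbb P(Y=0)=\prod_j(1-b_j)$. Hence
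$$\Big|\sum_{m\le n}c_me_m(b)-\prod_j(1-b_j)\Big|=\big|\mathbb E[P(Y)\mathbf 1_{Y\ge1}]\big|\le e^{-2r}\le\epsilon .$$
The operators $\mathsf B_j=I-A_j$, acting on their respective axes, are commuting self-adjoint operators with spectra in $[0,1]$. By the spectral theorem, $\sum_mc_me_m(\mathsf B)$ is within $\epsilon$ of $\bigotimes_jA_j$ in operator norm.

Newton's identities give
$$m\,e_m(\mathsf B)f=\sum_{i=1}^m(-1)^{i-1}\Big(\sum_j\mathsf B_j^{\,i}\Big)e_{m-i}(\mathsf B)f .$$
Each $\mathsf B_j^{\,i}-I$ has a continuous kernel, so $\sum_j\mathsf B_j^{\,i}$ is $dI$ plus a factorized integral operator. The recursion is thus a linear program with $O(n)$ steps and registers, in the sense of Lemma A.2. That lemma realizes it exactly. ∎

**Proof of Theorem 3.1(b).** Put $\lambda=16(L+\sqrt d)$. If $\lambda>d/6$, then either $L>d/192$ or $d<192^2$. In both cases $L\ge cd$.

Otherwise let $f=\varphi_\lambda$ be the function of Lemma A.3, and let $U=\{S\le\lambda-2L\}$. Changing one coordinate changes $S$ by at most $2$, and $f$ vanishes on $\{S\le\lambda\}$. Therefore $\mathcal Hf=\mathcal H0$ on $U$, which gives
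$$\int_UTf\le\|Tf\|_{L^2(U)}\le2\epsilon .$$

Let $X_t$ be the diffusion with generator $\Delta$, started at $x\in\operatorname{supp}f$. Its coordinates are independent. For $t\ge1$, the variable $S(X_t)$ has variance at most $d$ and mean
$$e^{-t}S(x)\le 3\lambda/4\le\lambda-2L-4\sqrt d .$$
By Chebyshev's inequality, $X_t\in U$ with probability at least $15/16$. Symmetry of the heat semigroup and Lemma A.3(i) yield
$$\int_Ue^{t\Delta}f\ge\frac{15}{16}\int f\ge\frac{15}{16}e^{-C\lambda^2/d},\qquad t\ge1 .$$
The heat semigroup preserves positivity, and $(1-\Delta)^{-1}=\int_0^\infty e^{-t}e^{t\Delta}dt$. For both choices of $T$ we conclude that $\epsilon\ge e^{-C(1+L^2/d)}$. This proves the claim for $\epsilon\le\epsilon_0$. ∎

**Lemma A.1.** *For integers $1\le r\le d$ there is a polynomial $P$ of degree at most $9\sqrt{dr}$ such that $P(0)=1$ and*
$$\binom{j+r}{r}|P(j)|\le e^{-2r},\qquad j=1,\dots,d .$$

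*Proof.* Let $\ell=\lceil4\sqrt{d/r}\rceil$, let $T_\ell$ be the Chebyshev polynomial, and put
$$F(z)=\frac{d\,\big(1-T_\ell(1-2z/d)\big)}{2\ell^2z},\qquad P(z)=F(z)^{2r}\prod_{i=1}^r\Big(1-\frac zi\Big).$$
Then $F$ is a polynomial of degree $\ell-1$ with $F(0)=1$, and $0\le F(z)\le r/(16z)$ on $(0,d]$. The degree of $P$ is at most $r+8\sqrt{dr}$, and $P$ vanishes at $1,\dots,r$. For $j>r$, the product in $P$ has modulus $\binom{j-1}{r}$, so
$$\binom{j+r}{r}|P(j)|\le\Big(\frac{2ej}r\Big)^r\Big(\frac{ej}r\Big)^r\Big(\frac r{16j}\Big)^{2r}=\Big(\frac{e^2}{128}\Big)^r\le e^{-2r}.\qquad∎$$

A *program* acts on registers, each holding a real function on $\mathbb T^d$. The initial registers are affine functions of $(x,f(x))$, or positive parts of such functions. A step does one of three things:

- it applies a pointwise affine map to the registers;
- it applies a scalar factorized integral operator to each of some chosen registers;
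- it forms pointwise products of pairs of registers.

The output is one of the final registers. A program is *linear* if it uses neither positive parts nor products.

**Lemma A.2.** *Consider a program with $n\ge1$ steps and at most $w$ registers. Factorized KNOs of depth $O(n)$ and width $O(w)$ approximate it arbitrarily well in $L^\infty$, uniformly over any $L^\infty$-bounded set of inputs. A linear program is realized exactly on $L^2$. The nonzero kernels are those of the program up to sign, and the lifting and projection use $O(w)$ neurons.*

*Proof.* We keep each register as a linear combination of channels. The GeLU satisfies $\sigma(z)-\sigma(-z)=z$, which handles affine steps and unchanged registers.

To apply an integral operator $\mathcal K$ to $v$, one layer creates two copies of each of $v^\pm=\sigma(\pm v)$. The next layer applies $\mathcal K$ and $-\mathcal K$ to these copies, using diagonal kernels. Then
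$$\mathcal Kv=\sigma(\mathcal Kv^+)-\sigma(-\mathcal Kv^+)-\sigma(\mathcal Kv^-)+\sigma(-\mathcal Kv^-).$$

As $t\to\infty$, $\sigma(tz)/t\to z_+$ uniformly on $\mathbb R$. As $t\to0$, $(\sigma(tz)+\sigma(-tz))/t^2\to\sqrt{2/\pi}\,z^2$ uniformly on bounded sets. This gives positive parts and, by polarization, products, with a fixed number of neurons each. Every step is Lipschitz on bounded subsets of $L^\infty$, so the total error tends to zero. ∎

Recall that $S(x)=\sum_j\cos x_j$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that is supported in $[1,2]$, equals $1$ on $[5/4,7/4]$, and has $|\varphi'|\le16$.

**Lemma A.3.** *Let $16\sqrt d\le\lambda\le d/6$ and $\varphi_\lambda=\varphi(S/\lambda)$.*

*(i) We have $|\nabla\varphi_\lambda|\le1$ and $\int\varphi_\lambda\ge\|\varphi_\lambda\|^2\ge e^{-C\lambda^2/d}$.*

*(ii) For each $s>0$ there is a smooth $f_\lambda\in B_s$ that vanishes on $\{S\le\lambda\}$ and satisfies $\|f_\lambda\|\ge c_s(\sqrt d/\lambda)^s$.*

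*Proof.* The gradient bound follows from $|\nabla S|\le\sqrt d$.

Under the probability density proportional to $e^{2aS}$, the coordinates are independent. The mean $\mu(a)$ of $\cos x_1$ satisfies $\mu(0)=0$, $\mu'>0$ and $\mu(\infty)=1$. Since $3\lambda/(2d)\le1/4$, there is $0<a\le C\lambda/d$ for which $S$ has mean $3\lambda/2$. Its variance is at most $d$. The band $\{|S-3\lambda/2|\le\lambda/4\}$ therefore has probability at least $15/16$, and so
$$\|\varphi_\lambda e^{aS}\|^2\ge\tfrac{15}{16}\|e^{aS}\|^2 .\tag{2}$$
Jensen's inequality gives $\|e^{aS}\|\ge1$, and $e^{aS}\le e^{2a\lambda}$ on the support of $\varphi_\lambda$. This proves (i).

For (ii), let $\operatorname{Re}\zeta=a$. The normalized squared moduli of the Fourier coefficients of $e^{\zeta S}$ form the law of a random vector $k$ with independent, identically distributed coordinates. For $n\ge1$,
$$|\partial_y^ne^{\zeta\cos y}|\le C_n(|\zeta|+|\zeta|^n)\,|e^{\zeta\cos y}|,$$
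so $d\,\mathbb Ek_1^{2n}\le C_n(1+d|\zeta|^2)^n$. Expanding $(\sum_jk_j^2)^n$ and grouping equal indices gives $\mathbb E|k|^{2n}\le C_n(1+d|\zeta|^2)^n$. By Jensen's inequality with $n=\lceil s\rceil$,
$$\|e^{\zeta S}\|_{H^s}\le C_s(1+\sqrt d\,|\zeta|)^s\|e^{aS}\| .$$
Write $\varphi(y)=\int\hat\varphi(t)e^{ity}dt$, where $\hat\varphi$ decays rapidly. Integrating the last bound with $\zeta=a+it/\lambda$ gives
$$\|\varphi_\lambda e^{aS}\|_{H^s}\le C_s(\lambda/\sqrt d)^s\|e^{aS}\| .$$
By (2), the normalization of $\varphi_\lambda e^{aS}$ in $H^s$ is the required $f_\lambda$. ∎

### A.2 Lipschitz Operators

**Proof of Theorem 3.2.** For the upper bound, we reconstruct the low-frequency part of the input separately at each point $x$ and then apply $\mathcal G$. Put
$$r=\big\lceil(3/\epsilon)^{2/s}+\log(3M/\epsilon)\big\rceil\le C_s(\epsilon^{-2/s}+\log M).$$
Let $\Pi$ be the Fourier projection onto $\{\alpha\in\mathbb Z^d:|\alpha|^2\le r\}$. Then $\Pi B_s\subset B_s$, and $\|f-\Pi f\|\le\epsilon/3$ on $B_s$.

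*Local reconstruction.* Assume first that $r<d$, and take $P$ from Lemma A.1. Let $E_{j,n}$ be the projection onto frequency $n$ along axis $j$. It is a univariate integral operator with kernel $e^{in(x_j-y)}$. We store complex functions in pairs of real registers. For $|\alpha|^2\le r$, define
$$w_\alpha=P\Big(\sum_{j:\,\alpha_j=0}(I-E_{j,0})\Big)\prod_{j:\,\alpha_j\ne0}E_{j,\alpha_j}\,f,\qquad z_\alpha(x)=e^{-i\alpha\cdot x}w_\alpha(x).$$
The product has at most $r$ factors. By Horner's rule, a linear program with $O(\sqrt{dr})$ steps computes all the $w_\alpha$ in parallel.

Write $|k|_0$ for the number of nonzero entries of $k$. Write $\alpha\prec k$ if $k\neq\alpha$ and $k$ agrees with $\alpha$ on the support of $\alpha$. Since $P(0)=1$,
$$z_\alpha(x)-\hat f(\alpha)=\sum_{k:\,\alpha\prec k}P(|k|_0-|\alpha|_0)\,\hat f(k)\,e^{i(k-\alpha)\cdot x}.$$
Fix $k$ and $m\le r$, and put $j=|k|_0-m$. The number of $\alpha\prec k$ with $|\alpha|_0=m$ is zero unless $j\ge1$. In that case it is at most $\binom{j+m}{m}\le\binom{j+r}{r}$. Parseval's identity and Lemma A.1 now give
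$$\int\sum_{|\alpha|^2\le r}|z_\alpha(x)-\hat f(\alpha)|^2dx\le(r+1)e^{-4r}\|f\|^2\le e^{-2r}\|f\|^2.\tag{3}$$

If $r\ge d$, use $w_\alpha=\prod_{j=1}^dE_{j,\alpha_j}f$ instead. This takes $O(d)$ steps, and the left side of (3) vanishes.

*Pointwise decoding.* Let $\pi$ be the nearest-point map in complex $L^2$ onto the compact convex set $\Pi B_s$. It is $1$-Lipschitz. Define
$$\Phi(x,w)=\mathcal G\Big(\pi\Big[y\mapsto\sum_{|\alpha|^2\le r} w_\alpha e^{i\alpha\cdot(y-x)}\Big]\Big)(x).$$
This is a bounded continuous function of finitely many real variables. For $f\in B_s$, the $L^\infty$ Lipschitz bound and (3) give
$$\|\Phi(\cdot,w(\cdot))-\mathcal G\Pi f\|\le Me^{-r}\le\epsilon/3 .$$
The $L^2$ Lipschitz bound gives $\|\mathcal G\Pi f-\mathcal Gf\|\le\epsilon/3$.

It remains to replace $\Phi$ by an MLP. By (3), $\int|w(x)|^2dx\le4$ on $B_s$. The set $\{x:|w(x)|>N\}$ thus has measure at most $4/N^2$. GeLU networks with one hidden layer are dense in the continuous functions on any compact set [23], so we can approximate $\Phi$ uniformly on $\mathbb T^d\times\{|w|\le N\}$. Follow this network by a uniform GeLU approximation of clipping to $[-\|\Phi\|_\infty,\|\Phi\|_\infty]$.

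For large $N$ and sufficiently accurate approximations, the additional $L^2$ error is at most $\epsilon/3$, uniformly on $B_s$. We carry $x$ in $d$ further registers and absorb this MLP into the projection. Lemma A.2 gives depth $O(\min\{d,\sqrt{dr}\})$.

*Lower bound.* Suppose that depth $L$ suffices for the whole class, and put $\lambda=16(L+\sqrt d)$. If $\lambda>d/6$, then $L\ge cd$ as before. Assume therefore that $\lambda\le d/6$.

First let $\mathcal Gg$ be the constant function $\langle g,f_\lambda\rangle/\|f_\lambda\|$. This operator belongs to $\mathfrak G_s(1)$. Its approximant satisfies $\mathcal Hf_\lambda=\mathcal H0$ on $\{S\le0\}$, a set of measure $1/2$. Hence $\|f_\lambda\|/\sqrt2\le2\epsilon$. For $\epsilon\le\epsilon_0(s)$, Lemma A.3(ii) implies
$$L\ge c_s\sqrt d\,\epsilon^{-1/s}\qquad\text{and}\qquad L\ge\sqrt d .\tag{4}$$

Next put $f_*=f_{16\sqrt d}$ and $\psi=\varphi(-S/\lambda)/\|\varphi_\lambda\|$. Since $S$ is symmetrically distributed, $\|\psi\|=1$ and $\|\psi\|_\infty\le e^{C\lambda^2/d}$. Suppose that $M\ge e^{C\lambda^2/d}$. Then
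$$\mathcal Gg=\frac{\langle g,f_*\rangle}{\|f_*\|}\,\psi$$
belongs to $\mathfrak G_s(M)$. Its approximant satisfies $\mathcal Hf_*=\mathcal H0$ on the support of $\psi$. This gives $c_s\le\|f_*\|\le2\epsilon$, which is false for $\epsilon\le\epsilon_0(s)$.

Hence $\log M\le C\lambda^2/d\le C'L^2/d$. Together with (4), this is the lower bound. ∎

**Proof of Corollary 3.3.** The constant-valued operator used for (4) maps $B_s$ into itself, which gives the lower bound.

For the upper bound, let $\Pi'$ project onto the frequencies with $|k|^2\le n$, where $n=\lceil(2/\epsilon)^{2/s}\rceil$. Then $\Pi'\mathcal G$ is within $\epsilon/2$ of $\mathcal G$ on $B_s$. Each retained frequency is a sum of at most $n$ signed coordinate vectors, so there are at most $(2d+1)^n$ of them. By Cauchy–Schwarz, $\Pi'\mathcal G\in\mathfrak G_s((2d+1)^{n/2})$. Apply Theorem 3.2 with error $\epsilon/2$. ∎

### A.3 Darcy Flow

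**Proof of Theorem 3.4.** We replace the boundary condition by a penalty and the derivatives by axial Gaussian integrals. We then precondition the resulting equation with a program of depth $\sqrt d$ times a logarithm. All implicit constants in this proof depend only on $\kappa$. A quadratic form and its bilinear form share the same symbol.

**Step 1: removing the boundary.** Let $\eta=2^{-i_0}\le1/4$, and write $[z]=\min\{1,z_+\}$. Define
$$m=\max\{\rho,\eta\},\qquad\theta=[\rho/\eta-1],\qquad V=\eta^{-2}\,[2-\rho/(2\eta)] .$$
On $H^1(\mathbb T^d)$, put
$$\mathfrak a_0(w)=\int a|\nabla w|^2+\beta w^2,\qquad\mathfrak a(w)=\mathfrak a_0(w)+\int Vw^2 .$$
We have $\theta w\in H_0^1(\Omega)$, $|\nabla\theta|\le V^{1/2}$ and $(1-\theta)/m\le V^{1/2}$. Applying (1) to $\theta w$ gives
$$\|w/m\|^2\lesssim\mathfrak a(w).\tag{5}$$
We also have $\beta+V\lesssim m^{-2}$.

Let $v$ solve $\mathfrak a(v,w)=\langle f,w\rangle$ for all $w\in H^1(\mathbb T^d)$. Then $\|v\|_{H^1}\lesssim1$. For $\omega=m^{-\gamma}$ with $0<\gamma\le1$, we have $|\nabla\omega|\le\gamma\omega/m$ and $\omega m\le1$. Therefore
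$$\mathfrak a(\omega v)=\langle f,\omega^2v\rangle+\int a|\nabla\omega|^2v^2\le\|\omega v/m\|+\kappa\gamma^2\|\omega v/m\|^2 .$$
By (5), a sufficiently small $\gamma=\gamma(\kappa)$ gives $\mathfrak a(\omega v)\lesssim1$. Hence $\|\omega\nabla v\|+\|\omega v/m\|\lesssim1$, and in particular
$$\int_{\rho\le4\eta}\big(|\nabla v|^2+\eta^{-2}v^2\big)\lesssim\eta^{2\gamma}.\tag{6}$$

Let $e=\theta v-u\in H_0^1(\Omega)$. The two weak equations give
$$\mathfrak a_0(e)=-\mathfrak a_0((1-\theta)v,e)-\int Vve\lesssim\eta^\gamma\,\mathfrak a_0(e)^{1/2}.$$
Here we used (6), the bound $V\le16/\rho^2$ on $\Omega$, and (1). Another application of (1) and (6) yields
$$\|v-u\|\lesssim\eta^\gamma.\tag{7}$$
Finally, $-a\Delta v=f+\nabla a\cdot\nabla v-(\beta+V)v$. Thus $v\in H^2$ and $\|\Delta v\|\lesssim R+\eta^{-2}$.

**Step 2: replacing derivatives by axial integrals.** Put
$$N_t=\sum_{j=1}^d\big(I-e^{t\partial_j^2}\big).$$
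This is $dI$ minus a factorized integral operator with periodic Gaussian kernels. Its symbol $n_t(k)=\sum_j(1-e^{-tk_j^2})$ satisfies
$$1-e^{-t|k|^2}\le n_t(k)\le\min\{d,t|k|^2\}.\tag{8}$$
Fix $0<h\le\eta^2/d$, and let $D=N_h/h$. With $g_h$ the centered Gaussian density of variance $2h$, set
$$E(w)=\langle Dw,w\rangle=\frac1{2h}\sum_j\iint g_h(s)\,|w(x+se_j)-w(x)|^2\,ds\,dx .$$
Split $w=w^\sharp+w^\flat$, where $w^\sharp=e^{h\Delta}w$. Comparing symbols by (8) gives
$$E(w)\le\|\nabla w\|^2,\quad\|\nabla w^\sharp\|^2\le E(w),\quad\|w^\flat\|^2\le hE(w),\quad E(w^\flat)\le E(w).\tag{9}$$

Following the classical carré du champ identity, define
$$\mathcal A^0w=\tfrac12\big(aDw+D(aw)-wDa\big),\qquad\mathcal A=\mathcal A^0+\beta+V .$$
Expanding shows that $\mathcal A^0$ is self-adjoint. Its form is the integral defining $E$, with the additional weight $\bar a=(a(x)+a(x+se_j))/2$.

Write $\mathfrak a_h(w)=\langle\mathcal Aw,w\rangle$. Apply (5) to $w^\sharp$, and use $\|w^\flat/m\|^2\le h\eta^{-2}E(w)\le E(w)$. This gives
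$$\mathfrak a_h(w)\asymp E(w)+\|w/m\|^2.\tag{10}$$
In particular, $u_h=\mathcal A^{-1}f$ exists, $\mathfrak a_h(u_h)\lesssim1$, and $\|w\|^2\lesssim\mathfrak a_h(w)$.

Consider the residual $\mathfrak r=\mathcal Av-f=\mathcal A^0v+\nabla\cdot(a\nabla v)$. Since $|\bar a-a|\le R|s|$, we have $\|\mathcal A^0v-aDv\|\lesssim R\sum_j\|\partial_jv\|$. Also $\|Dv\|\le\|\Delta v\|$. Hence
$$\|\mathfrak r\|\lesssim R\sqrt d+\eta^{-2}.$$

For a second estimate, let $\mathcal M_{s,j}g=\int_0^1g(\cdot+tse_j)\,dt$. For $z\in H^1$,
$$\langle\mathfrak r,z\rangle=\sum_j\int\frac{s^2g_h(s)}{2h}\,\big\langle\mathcal M_{s,j}^*(\bar a\,\mathcal M_{s,j}\partial_jv)-a\,\partial_jv,\ \partial_jz\big\rangle\,ds .$$
Both $\mathcal M_{s,j}$ and its adjoint are contractions, and both change $g$ by at most $|s|\,\|\partial_jg\|$ in norm. The first entry of the inner product therefore has norm $\lesssim|s|(\|\partial_j^2v\|+R\|\partial_jv\|)$. Since $\sum_j\|\partial_j^2v\|^2\le\|\Delta v\|^2$, it follows that
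$$|\langle\mathfrak r,z\rangle|\lesssim\sqrt h\,(R+\eta^{-2})\|\nabla z\| .$$

Take $w=v-u_h$, so that $\mathfrak a_h(w)=\langle\mathfrak r,w^\flat\rangle+\langle\mathfrak r,w^\sharp\rangle$. The two residual estimates, together with (9) and (10), give
$$\|v-u_h\|\lesssim\sqrt h\,(R\sqrt d+\eta^{-2}).\tag{11}$$
Choose $\eta\asymp\epsilon^{1/\gamma}$ and $h=c\,\epsilon^2\eta^4/(dR^2)$, with sufficiently small constants. Then (7) and (11) give $\|u-u_h\|\le\epsilon/3$.

**Step 3: localizing by distance to the boundary.** For $0\le i\le i_0$, let $\chi_i$ be the piecewise linear function of $m$ that equals $1$ at $2^{-i}$ and $0$ at the other dyadic nodes. Put $\xi_i=\chi_i/\sum_l\chi_l^2$, so that $\sum_i\chi_i\xi_i=1$.

Both families are uniformly bounded, and at most two members of each are nonzero at any point. Their $i$th members are supported where $m\asymp2^{-i}$ and have gradients $O(2^i)$. We claim that
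$$\sum_i\big(E(\xi_iw)+4^i\|\xi_iw\|^2\big)\lesssim\mathfrak a_h(w),\qquad
\mathfrak a_h\Big(\sum_i\chi_iw_i\Big)\lesssim\sum_i\big(E(w_i)+4^i\|w_i\|^2\big).\tag{12}$$

The zeroth-order terms are controlled by (10) and the support conditions. For the terms involving $E$, split each of $w$ and $w_i$ as in (9). On the smooth parts, the ordinary product rule gives
$$\sum_iE(\xi_iw^\sharp)\lesssim\|\nabla w^\sharp\|^2+\|w^\sharp/m\|^2,\qquad
E\Big(\sum_i\chi_iw_i^\sharp\Big)\lesssim\sum_i\big(\|\nabla w_i^\sharp\|^2+4^i\|w_i^\sharp\|^2\big).$$
The vector-valued maps $(\chi_i)$ and $(\xi_i)$ are bounded and $O(1/\eta)$-Lipschitz in $\ell^2$. On the rough parts, the product rule for differences therefore gives
$$\sum_iE(\xi_iw^\flat)\lesssim E(w^\flat)+\frac d{\eta^2}\|w^\flat\|^2,\qquad
E\Big(\sum_i\chi_iw_i^\flat\Big)\lesssim\sum_i\Big(E(w_i^\flat)+\frac d{\eta^2}\|w_i^\flat\|^2\Big).$$
Since $dh\le\eta^2$, the estimates (9) and (10) prove (12).

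Let $\mathcal B_0=\sum_i\chi_i(D+4^i)^{-1}\chi_i$. By duality,
$$\langle\mathcal B_0g,g\rangle=\sup_{(w_i)}\frac{\langle g,\sum_i\chi_iw_i\rangle^2}{\sum_i\big(E(w_i)+4^i\|w_i\|^2\big)},\qquad
\langle\mathcal A^{-1}g,g\rangle=\sup_w\frac{\langle g,w\rangle^2}{\mathfrak a_h(w)} .$$
The two inequalities in (12), with $w_i=\xi_iw$ for the first, show that $\mathcal B_0\asymp\mathcal A^{-1}$ as quadratic forms.

**Step 4: replacing the resolvents by shallow programs.** Let $\ell(k)\in[0,d/h]$ be the symbol of $D$. Put $Z_t=N_t$ for $t\ge h$, and $Z_t=tD$ for $t<h$. The symbol $z_t$ of $Z_t$ lies in $[0,d]$ and satisfies
$$\tfrac12\min\{1,t\ell\}\le z_t\le t\ell .\tag{13}$$
This is immediate for $t<h$. For $t\ge h$, the lower bound follows from (8) and $\ell\le|k|^2$. The upper bound holds because $n_t(k)/t$ is nonincreasing in $t$.

Let $J=\lceil\log_4(d/h)\rceil$, so that $i_0\le J\lesssim\log(dR/\epsilon)$. Put $\Gamma=C_0J$, with $C_0$ a large absolute constant.

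We use the following result [24, Theorem 4.1]: on $[0,b]$, the function $e^{-y}$ is uniformly within $\delta$ of a polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\delta)\}\log(1/\delta)}\big)$. With $b=\Gamma d$ and $\delta=e^{-\Gamma}$, it gives a polynomial $q$ of degree $O(\sqrt d\,J)$ such that
$$|q(z)-e^{-\Gamma z}|\le e^{-\Gamma}\qquad\text{on }[0,d].$$

Define
$$\mathcal R_i=\sum_{n=i}^J4^{-n}\,q\big(Z_{4^{-n}/\Gamma}\big).$$
By (13), for $\tau=4^{-n}$,
$$e^{-\tau\ell}-e^{-\Gamma}\le q(z_{\tau/\Gamma})\le e^{-\tau\ell/2}+2e^{-\Gamma/2}.$$
Because $\ell\le4^J$, the sums $\sum_{n=i}^J\tau e^{-\tau\ell}$ and $\sum_{n=i}^J\tau e^{-\tau\ell/2}$ are both comparable to $(\ell+4^i)^{-1}$. This quantity is at least $4^{-J}/2$, so it absorbs the additive errors when $C_0$ is large. Hence $\mathcal R_i\asymp(D+4^i)^{-1}$, and Step 3 gives
$$\mathcal B:=\sum_i\chi_i\mathcal R_i\chi_i\asymp\mathcal A^{-1}.\tag{14}$$

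**Step 5: construction of $\mathcal H$.** By (14), there is a step size $c_*=c_*(\kappa)>0$ for which the iteration
$$w\longleftarrow w+c_*\mathcal B(f-\mathcal Aw)$$
contracts $w-u_h$ in the norm $\mathfrak a_h^{1/2}$. The contraction factor is less than one and depends only on $\kappa$. Starting from zero, $O(\log(1/\epsilon))$ iterations give $\|w-u_h\|\le\epsilon/3$.

This iteration is a program in the sense of Lemma A.2.

- The functions $V$ and $\chi_i$ are affine combinations of $O(i_0)$ positive parts of affine functions of $\rho$.
- Applying $\mathcal A$ takes $O(1)$ steps.
- To apply $\mathcal B$, evaluate $q$ by Horner's rule, in parallel for all pairs $(i,n)$. This takes $O(\sqrt d\,J)$ steps and $O(i_0J)$ registers.

Since $i_0\lesssim\log(1/\epsilon)$, the program has $O(\sqrt d\,\Lambda)$ steps and $O(\Lambda)$ registers. Its coefficients do not depend on $(\Omega,a,f)$, it does not use the coordinates $x$, and its inputs are uniformly bounded. Lemma A.2 turns it into a factorized KNO with additional error at most $\epsilon/3$.

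Each layer has $O(\Lambda^2)$ pointwise weights and $O(\Lambda)$ Gaussian amplitudes and variances shared by all axes. The lifting and projection have $O(\Lambda^2)$ parameters. The total is $O(\sqrt d\,\Lambda^3)$. ∎
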